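# Popperian and Reliable Machines on Noncomputable Phenomena

Claude

*Autonomous unpublished manuscript*

**Abstract**

Machines which infer programs for functions in the limit are studied under two restrictions. A reliable machine never converges to a faulty program. A $*$-Popperian machine eventually conjectures only total, and hence refutable, programs. Imposed on the recursive functions, the two restrictions are shown to give the same learning power, and both open questions of Case, Jain and Ngo Manguelle (1994) are answered. The restrictions are then imposed on arbitrary classes closed downward under Turing reducibility. Necessary and sufficient conditions are obtained for the inclusions among the resulting explanatory criteria, and for the existence of a $*$-Popperian machine which approximately identifies every recursive function. It follows that admitting any noncomputable phenomenon at all costs learning power. Random phenomena weaken reliable inference but leave the universal machine available, while generic phenomena do the opposite.

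## 1 Introduction

An agent investigating a phenomenon records the outcome $f(x)$ of each experiment $x$ and proposes programs which are meant to compute $f$. It can succeed only if $f$ is computable, but it has no guarantee that this is so. A rule of scientific method must therefore say on which phenomena the agent is to obey it. We ask how the power of the agent depends on this choice.

A machine $\mathbf{Ex}$-identifies $f$ if its conjectures converge to a program for $f$ [12]. It $\mathbf{Bc}$-identifies $f$ if almost all of its conjectures compute $f$ [1, 6]. If each of these conjectures is allowed finitely many errors, one obtains $\mathbf{Bc}^*$-identification. Harrington showed that a single machine $\mathbf{Bc}^*$-identifies the class $\mathcal R$ of all recursive functions [6]. We call such a machine *universal*.

Two rules of method concern us. A machine is *reliable* on $f$ if it converges on $f$ only to a correct program [2, 15]. It is *$*$-Popperian* on $f$ if almost all of its conjectures on $f$ are total [5], so that, as Popper demands [16], experiment can refute the false ones.

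Case, Jain and Ngo Manguelle [5] compared these rules when they are imposed on $\mathcal R$ and on the class $\mathcal T$ of all total functions. Both rules cost more on $\mathcal T$. A universal machine can be $*$-Popperian on $\mathcal R$, but not on $\mathcal T$. On $\mathcal T$, the Popperian rule costs strictly more than reliability. They left two questions open, both asking whether reliable machines can do anything beyond the reach of machines which are $*$-Popperian on $\mathcal R$.

We answer both questions in the negative (Corollary 1), and we locate exactly where, between $\mathcal R$ and $\mathcal T$, each of the above contrasts sets in. Call a nonempty class of functions a *domain* if it contains everything computable from one of its members. This closure says that processing the outcomes of a possible phenomenon yields another possible phenomenon. Section 3 has the formal definitions.

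Section 4 shows that the two rules give the same learning power on a domain just in case one limit recursive function dominates the whole domain (Corollary 2). Section 5 determines all inclusions between reliable and $*$-Popperian $\mathbf{Ex}$-identification on any two domains (Theorem 5). For reliability, a complete invariant of a domain is the collection of $\Pi^0_1$ classes which it meets.

Section 6 characterizes the domains on which a universal machine can be $*$-Popperian (Theorem 6). It then shows that *every* domain other than $\mathcal R$ loses either this machine or some reliably identifiable class (Theorem 7). Section 7 shows that each loss can occur without the other. In particular, one universal machine is $*$-Popperian, with probability 1, on the data produced by any probabilistic algorithm. Section 8 treats 0-1 valued functions.

The closest earlier work is [5]. Blum and Blum [2] characterized reliable identification on $\mathcal R$ by means of computational complexity. Later work on reliability appears in [14] and is surveyed in [19]. A comparison of $\mathcal R$ with $\mathcal T$ for machines which must always converge is made in [18]. The techniques we borrow are credited where they are used.

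## 2 Preliminaries

We follow [17] for recursion theory and [8] for measure and genericity. $N$ is the set of natural numbers, and $a,b$ range over $N\cup\{*\}$. For partial functions, $\eta=^a\eta'$ means that they differ on at most $a$ arguments (on finitely many, if $a=*$). "Almost all" means "all but finitely many". We write $\pi_1$ for the first projection of the Cantor pairing function. Thus $\pi_1(r)\le r$, and $\pi_1$ takes each value infinitely often. The characteristic function of a set $A$ is $\chi_A$.

INIT is the set of finite sequences of natural numbers, and $\sigma,\tau,\gamma,\rho,\theta$ range over it. The length of $\sigma$ is $|\sigma|$, juxtaposition denotes concatenation, and $f[n]=(f(0),\dots,f(n-1))$. We write $\sigma\subseteq\eta$ if $\eta$ is defined and agrees with $\sigma$ below $|\sigma|$. We identify INIT with $N$ by a recursive bijection under which proper prefixes receive smaller numbers. Hence $\sigma\ge|\sigma|$.

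We fix an acceptable programming system $\varphi$ with step counting functions $\Phi$. A program $e$ is *total* if $\varphi_e$ is. Let $z_0,z_1,\dots$ be a recursive sequence of distinct programs for $\lambda x.0$.

$K$ is the halting problem. A function is *limit recursive* if it is the pointwise limit of a uniformly recursive sequence, or equivalently if it is recursive in $K$. When a limit recursive $h$ serves only as an upper bound, we may increase it and assume that its approximations $h_s$ are nondecreasing in $s$.

A *$\Pi^0_1$ class* is a subset of $\mathcal T$ whose complement consists of the extensions of the members of an r.e. subset of INIT. Equivalently, it is the set of infinite paths of a recursive tree in INIT. No bound on branching is assumed. A *$\Pi^0_2$ class* has the form $\{f\mid(\forall x)(\exists y)\,Q(x,f[y])\}$ with $Q$ recursive.

## 3 Learning Paradigms

### 3.1 Function Identification

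**Definition 1** [12] A *machine* is a recursive mapping $\mathbf M$ from INIT to $N\cup\{?\}$ which never returns to ? after outputting a number. We write $\mathbf M(f){\downarrow}=e$ if $e\in N$ and $\mathbf M(f[n])=e$ for almost all $n$. If there is no such $e$, then $\mathbf M$ *diverges* on $f$. A *mind change* on $f$ is an $n$ with $?\ne\mathbf M(f[n])\ne\mathbf M(f[n+1])$.

**Definition 2** [1, 2, 6, 12]

(a) $\mathbf M$ *$\mathbf{Ex}^a_b$-identifies* $f$ iff $\mathbf M(f){\downarrow}$, $\varphi_{\mathbf M(f)}=^af$, and $\mathbf M$ makes at most $b$ mind changes on $f$ (finitely many, if $b=*$).

(b) $\mathbf M$ *$\mathbf{Bc}^a$-identifies* $f$ iff $\varphi_{\mathbf M(f[n])}=^af$ for almost all $n$.

The name of a criterion also denotes the collection of classes which a single machine identifies under it. We omit the superscript $0$ and the subscript $*$.

### 3.2 Popperian and Reliable Identification

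**Definition 3** [5] $\mathbf M$ is *$*$-Popperian on* $\mathcal C$ iff, for each $f\in\mathcal C$ and almost all $n$, $\mathbf M(f[n])$ is ? or total. For a criterion $\mathbf I$, $\mathbf P^*_{\mathcal C}\mathbf I$ is the collection of classes $\mathbf I$-identified by such machines. $\mathbf{PEx}$ is the collection of classes $\mathbf{Ex}$-identified by machines all of whose conjectures are total.

**Definition 4** [2, 5, 15] $\mathbf M$ is *$\mathbf{Ex}^a$-reliable on* $\mathcal C$ iff $\varphi_{\mathbf M(f)}=^af$ for every $f\in\mathcal C$ with $\mathbf M(f){\downarrow}$. For $a=0$ we say *reliable*. $\mathbf R_{\mathcal C}\mathbf{Ex}^a_b$ is the collection of classes $\mathbf{Ex}^a_b$-identified by machines which are $\mathbf{Ex}^a$-reliable on $\mathcal C$.

Replacing an output ? on $\sigma$ by $z_{|\sigma|}$ preserves both restrictions on $\mathcal C$, as well as $\mathbf{Ex}^a$- and $\mathbf{Bc}^a$-identification. So, when mind changes are not being counted, we assume that given machines never output ?. Such a machine is $\varphi_j$ for some $j$. We write $\mathbf M_j$ for $\varphi_j$ viewed as a partial mapping on INIT.

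### 3.3 Domains

**Definition 5** A *domain* is a nonempty $\mathcal C\subseteq\mathcal T$ such that $f\in\mathcal C$ and $g\le_Tf$ imply $g\in\mathcal C$. The domain of functions recursive in a set $A$ is denoted by $\mathcal R^A$.

From now on $\mathcal C$ and $\mathcal D$ range over domains. Every domain includes $\mathcal R$. Closure under joins is not required.

**Definition 6** $\mathcal C$ *covers* $\mathcal D$ iff every $\Pi^0_1$ class which meets $\mathcal D$ also meets $\mathcal C$.

**Definition 7** $\mathcal D$ is *limit dominated* iff there is a limit recursive $d$ such that each $g\in\mathcal D$ satisfies $g(n)\le d(n)$ for almost all $n$.

We also need domination at selected places.

**Definition 8** Let $W\subseteq\mathrm{INIT}$.

(a) $W$ is *transient on* $\mathcal C$ iff each member of $\mathcal C$ has only finitely many prefixes in $W$.

(b) $\mathcal D$ is *bounded along* $W$ iff there is a limit recursive $h$ such that, for each $g\in\mathcal D$ and almost all $n$,
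$$g[n]\in W\ \Rightarrow\ g(n)\le h(g[n]).$$

(c) $\mathcal C$ *controls* $\mathcal D$ iff $\mathcal D$ is bounded along every $\Sigma^0_2$ set which is transient on $\mathcal C$.

**Lemma 1**

(a) *If $\mathcal C$ covers $\mathcal D$, then every $\Pi^0_2$ class which meets $\mathcal D$ meets $\mathcal C$.*

(b) *$\mathcal D$ is limit dominated iff it is bounded along* INIT*. In that case it is bounded along every set.*

PROOF. (a) Suppose $f\in\mathcal D$ satisfies $(\forall x)(\exists y)\,Q(x,f[y])$. The joins $f'\oplus w$ such that $(\forall x)\,Q(x,f'[w(x)])$ form a $\Pi^0_1$ class. This class meets $\mathcal D$, since $f$ computes its least witnesses. So it contains some $f'\oplus w\in\mathcal C$, and $f'$ is as required.

(b) Given $d$, take $h(\sigma)=d(|\sigma|)$. Conversely, given $h$, let $T_\sigma$ consist of the extensions $\tau$ of $\sigma$ such that $\tau(x)\le h(\tau[x])$ for $|\sigma|\le x<|\tau|$. Each level of $T_\sigma$ is finite and can be computed from $K$. Let
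$$d(n)=\max\{\tau(n)\mid \sigma\le n,\ \tau\in T_\sigma,\ |\tau|=n+1\}.$$
Each $g\in\mathcal D$ has a prefix $\sigma$ such that all its longer prefixes are in $T_\sigma$. Then $g(n)\le d(n)$ for $n\ge\sigma$. ∎

The next proposition is proved as in [5, Theorems 7 and 33].

**Proposition 1** $\mathbf P^*_{\mathcal C}\mathbf{Ex}^a=\mathbf P^*_{\mathcal C}\mathbf{Ex}\subseteq\mathbf R_{\mathcal C}\mathbf{Ex}$.

PROOF. Let $\mathbf M$ be $*$-Popperian on $\mathcal C$. On $f[n]$, find the $x<n$ at which $\mathbf M(f[n])$ converges within $n$ steps to a wrong value. Output a program which corrects these errors, obtained from $\mathbf M(f[n])$ and the table of corrections in a 1-1 way. On $f\in\mathcal C$, almost all the new conjectures are total. They converge iff $\mathbf M$ converges to a program with finitely many errors, and their limit is then correct. ∎

## 4 Relating Reliable Classes with Popperian Classes

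We first show how to eliminate nontotal conjectures on functions on which a machine diverges. The new machine adopts a conjecture only after a waiting period, whose proper length is known in the limit. A conjecture adopted too early discovers this and makes itself total. Programs which abandon a computation when an approximation changes also underlie the theorem of Case and Smith that $\mathbf{PEx}$ contains the classes of recursive functions which are r.e. in $K$ (see [5, Theorem 5]).

**Lemma 2** *Suppose that either* (i) *$\mathcal D$ is limit dominated, or* (ii) *$\mathbf M$ is $*$-Popperian on a domain $\mathcal C$ which controls $\mathcal D$. Then there is a machine $\mathbf M'$ with the following properties.*

(a) *If $\mathbf M(f){\downarrow}$, then $\mathbf M'(f){\downarrow}$ and $\varphi_{\mathbf M'(f)}=\varphi_{\mathbf M(f)}$.*

(b) *$\mathbf M'$ is $*$-Popperian on every $f\in\mathcal D$ on which $\mathbf M$ diverges.*

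*Moreover, the class of functions $\mathbf{Ex}$-identified by $\mathbf M$ belongs to $\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$.*

PROOF. Call $\sigma$ *fresh* if it is empty or $\mathbf M(\sigma)\ne\mathbf M(\sigma[|\sigma|-1])$. Let $c(\sigma)$ be the sequence of the code numbers of the fresh prefixes of $\sigma$, in order of length. Consider the $\Sigma^0_2$ set
$$W=\{c(\sigma)\mid\sigma\text{ is fresh and }\mathbf M(\sigma)\text{ is not total}\}.$$

We claim that $\mathcal D$ is bounded along $W$. Under (i) this follows from Lemma 1. Under (ii) it suffices to show that $W$ is transient on $\mathcal C$. If $g\in\mathcal C$ had infinitely many prefixes in $W$, its values would code an increasing chain of sequences. Their union would be recursive in $g$, hence in $\mathcal C$, and $\mathbf M$ would not be $*$-Popperian on it. This proves the claim.

Let $h$ witness the claim, with nondecreasing approximations $h_s$. Let $q(\sigma,v)$ be a program which, on input $x$, dovetails the computation of $\varphi_{\mathbf M(\sigma)}(x)$ with a search for an $s$ such that $h_s(c(\sigma))>v$. It outputs $\varphi_{\mathbf M(\sigma)}(x)$ if the computation ends first, and $0$ if the search does. Thus:

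- If $v\ge h(c(\sigma))$, then $\varphi_{q(\sigma,v)}=\varphi_{\mathbf M(\sigma)}$.
- If $v<h(c(\sigma))$, or if $\mathbf M(\sigma)$ is total, then $q(\sigma,v)$ is total.

Given $f[n]$, let $\sigma$ be its longest fresh prefix, let $v=h_n(c(\sigma))$, and define
$$\mathbf M'(f[n])=\begin{cases}q(\sigma,v),&\text{if }v\le n;\\ z_0,&\text{otherwise.}\end{cases}$$

If $\mathbf M(f){\downarrow}$, then $\sigma$ is eventually constant and $v$ eventually equals $h(c(\sigma))$. This gives (a).

For (b), let $\sigma_0,\sigma_1,\dots$ be the fresh prefixes of $f$, and let $g(k)$ be the code number of $\sigma_k$. Then $g\in\mathcal D$ and $g[k+1]=c(\sigma_k)$. Hence, for almost all $k$, either $\mathbf M(\sigma_k)$ is total or
$$|\sigma_{k+1}|\le g(k+1)\le h(c(\sigma_k)).$$
Fix such a $k$, and suppose that $\mathbf M'(f[n])=q(\sigma_k,v)$ by the first clause, where $|\sigma_k|\le n<|\sigma_{k+1}|$. Either $\mathbf M(\sigma_k)$ is total, or $v\le n<h(c(\sigma_k))$. In both cases the conjecture is total. This gives (b).

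For the last assertion we use a device from [5, Theorems 13 and 14]. Let
$$\varphi_{\mathrm{guard}(e,n)}(x)=\begin{cases}\varphi_e(x),&\text{if }(\forall y<n)[\Phi_e(y)\le x];\\0,&\text{otherwise.}\end{cases}$$
If $e$ is total, this is a total finite variant of $\varphi_e$. If $e$ is not total, it is $\lambda x.0$ for all large $n$. So the machine which outputs $\mathrm{guard}(\mathbf M'(f[n]),n)$ on $f[n]$ is $*$-Popperian wherever $\mathbf M'$ converges or is $*$-Popperian, and therefore on all of $\mathcal D$. It $\mathbf{Bc}^*$-identifies every function which $\mathbf M$ $\mathbf{Ex}$-identifies. ∎

**Theorem 1** *If $\mathcal D$ is limit dominated, then*

(a) $\mathbf R_{\mathcal D}\mathbf{Ex}=\mathbf P^*_{\mathcal D}\mathbf{Ex}$,

(b) $\mathbf R_{\mathcal D}\mathbf{Ex}^*\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}$, *and*

(c) $\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$.

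PROOF. Given $\mathbf M$, take $\mathbf M'$ from Lemma 2.

(a) Let $\mathbf M$ be reliable on $\mathcal D$. If $\mathbf M$ converges on $f\in\mathcal D$, then $\mathbf M'$ converges to a program for $f$, which is total. With Lemma 2(b), this makes $\mathbf M'$ $*$-Popperian on $\mathcal D$. Proposition 1 gives the reverse inclusion.

(b) Let $\mathbf M$ be $\mathbf{Ex}^*$-reliable on $\mathcal D$. On $f[n]$, output a program which follows $f[n]$ below $n$ and $\mathbf M'(f[n])$ elsewhere. If $\mathbf M$ converges on $f\in\mathcal D$, almost all these programs compute $f$. If it diverges, almost all of them are total.

(c) This is the last assertion of Lemma 2. ∎

$\mathcal R$ is limit dominated, by $d(n)=\max(\{0\}\cup\{\varphi_e(n)\mid e\le n,\ \varphi_e(n){\downarrow}\})$. We therefore obtain negative answers to Open Questions 1 and 2 of [5].

**Corollary 1** $\mathbf R_{\mathcal R}\mathbf{Ex}=\mathbf P^*_{\mathcal R}\mathbf{Ex}$. *For $\mathcal C\in\{\mathcal R,\mathcal T\}$ and all $a$ and $m$, we have $\mathbf R_{\mathcal C}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal R}\mathbf{Ex}$ and $\mathbf R_{\mathcal C}\mathbf{Ex}^a\subseteq\mathbf P^*_{\mathcal R}\mathbf{Bc}^m$.*

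The next theorem shows that the bounds used in Lemma 2 are necessary. The coding of running times into function values comes from [2], and a diagonalization which is restarted whenever it gets stuck is used in [5, Theorem 17]. Here an arbitrary member of $\mathcal D$ decides when to restart.

**Theorem 2** *For each $\Sigma^0_2$ set $W\subseteq\mathrm{INIT}$ there is a class $\mathcal S_W\subseteq\mathcal R$ such that*

(a) $\mathcal S_W\in\mathbf R_{\mathcal T}\mathbf{Ex}$;

(b) *if $W$ is transient on $\mathcal C$, then $\mathcal S_W\in\mathbf P^*_{\mathcal C}\mathbf{Ex}$;*

(c) *if $\mathcal S_W\in\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$, then $\mathcal D$ is bounded along $W$.*

PROOF. Choose uniformly r.e. sets $E_\rho$ such that $\rho\in W$ iff $E_\rho$ is finite. Call a nonempty $\sigma$ a *start* if it has length 1 or its last entry is even. Its *trace* $\mathrm{tr}(\sigma)$ is obtained by deleting the first entry and all odd entries, and halving those which remain.

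For each start $\sigma$ we define a partial recursive $\psi_\sigma$ which extends $\sigma$ by odd values. Let $j=\sigma(0)$ and $\rho=\mathrm{tr}(\sigma)$. Set a counter $r$ to $0$, and go to stage $|\sigma|$.

Begin stage $x$

1. Let the *target* be $\theta=\psi_\sigma[\,|\sigma|+\pi_1(r)\,]$. (It is already defined, since $r\le x-|\sigma|$.)
2. Search for the least $t$ such that either
   - (i) both $e=\mathbf M_j(\theta)$ and $\varphi_e(x)$ converge within $t$ steps, or
   - (ii) more than $x$ elements enter $E_\rho$ within $t$ steps.
3. If (i) holds for this $t$, let $\psi_\sigma(x)$ be the least member of $\{4t+1,4t+3\}$ different from $\varphi_e(x)$, and increase $r$ by 1. Otherwise let $\psi_\sigma(x)=4t+1$.
4. Go to stage $x+1$.

End stage $x$

Let $\mathcal S_W$ consist of those $\psi_\sigma$ which are total. If $\mathrm{tr}(\sigma)\notin W$, then $\psi_\sigma$ is total, because of (ii). Also, the relation $\tau\subseteq\psi_\sigma$ is decidable, since to check the value $\tau(x)$ one need only try $t\le\tau(x)$.

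Define a machine $\mathbf L$ as follows. If $\tau$ is nonempty and $\tau\subseteq\psi_\sigma$ for the longest start $\sigma\subseteq\tau$, then $\mathbf L(\tau)$ is a program for $\psi_\sigma$ depending only on $\sigma$. Otherwise $\mathbf L(\tau)=z_{|\tau|}$.

$\mathbf L$ $\mathbf{Ex}$-identifies $\mathcal S_W$, since $\sigma$ is the last start along $\psi_\sigma$. If $\mathbf L(f){\downarrow}=e$, then the first clause applies to almost all $f[n]$. So $f[n]\subseteq\varphi_e$ for almost all $n$, and $\varphi_e=f$. This proves (a).

For (b), let $f\in\mathcal C$. There are two cases.

*Case 1:* There is a last start $\sigma$ along $f$.

Then either $f=\psi_\sigma$, or $\mathbf L(f[n])=z_n$ for almost all $n$.

*Case 2:* There are infinitely many starts along $f$.

Their traces are the successive prefixes of a function recursive in $f$, which belongs to $\mathcal C$. So almost all of these traces lie outside $W$, and the corresponding $\psi_\sigma$ are total. Each start is used by $\mathbf L$ for only finitely many $n$.

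In both cases $\mathbf L$ is $*$-Popperian on $f$. This proves (b).

For (c), suppose that $\mathbf M_j$ is $*$-Popperian on $\mathcal D$ and $\mathbf{Bc}^*$-identifies $\mathcal S_W$.

**Claim 1** *Let $\sigma$ be a start with $\sigma(0)=j$. Then the counter in the construction of $\psi_\sigma$ reaches a final value, with a final target $\theta_\sigma$. If $\mathrm{tr}(\sigma)\in W$, then $\mathbf M_j(\theta_\sigma)$ is not total.*

PROOF. Suppose the counter is unbounded. Then $\psi_\sigma$ is total. For each $l\ge|\sigma|$, the sequence $\psi_\sigma[l]$ is the target at infinitely many stages at which the counter increases. So $\varphi_{\mathbf M_j(\psi_\sigma[l])}\ne^*\psi_\sigma$ for all such $l$, although $\psi_\sigma\in\mathcal S_W$. This is a contradiction.

Now suppose that $E_{\mathrm{tr}(\sigma)}$ is finite and $\mathbf M_j(\theta_\sigma)$ is total. Then all stages terminate, and almost all of them do so by (i). Thus the counter is unbounded, which we have excluded. ∎ (Claim 1)

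Let $\psi_{\sigma,y}\supseteq\sigma$ be the part of $\psi_\sigma$ defined after $y$ computation steps of its construction. The oracle $K$ can decide whether the counter increases after a given step. So, for starts with $\sigma(0)=j$, it can compute a number $\mathrm{time}(\sigma)$ such that $\theta_\sigma\subseteq\psi_{\sigma,\mathrm{time}(\sigma)}$.

Define starts $\sigma_\rho$ recursively in $\rho$. For empty $\rho$, let $\sigma_\rho=(j)$. For $y\in N$, let $\sigma_{\rho y}$ be $\psi_{\sigma_\rho,y}$ followed by the entry $2y$. Then $\mathrm{tr}(\sigma_\rho)=\rho$. Let $h(\rho)=\mathrm{time}(\sigma_\rho)$, which is limit recursive.

Given $g\in\mathcal D$, let $f=\bigcup_n\sigma_{g[n]}$. Then $f\le_Tg$, so $f\in\mathcal D$. Whenever $g[n]\in W$ and $g(n)>h(g[n])$, the final target of $\sigma_{g[n]}$ is a prefix of $f$ of length greater than $n$. By Claim 1, $\mathbf M_j$ outputs a nontotal program on this prefix. Hence there are only finitely many such $n$. ∎

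**Corollary 2** *The following are equivalent.*

(a) *$\mathcal D$ is limit dominated.*

(b) $\mathbf R_{\mathcal D}\mathbf{Ex}=\mathbf P^*_{\mathcal D}\mathbf{Ex}$.

(c) $\mathbf R_{\mathcal D}\mathbf{Ex}^*\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}$.

(d) $\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$.

(e) $\mathbf R_{\mathcal T}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$.

PROOF. By Theorem 1, (a) implies (b), (c) and (d). Each of these implies (e). Theorem 2 with $W=\mathrm{INIT}$, together with Lemma 1(b), shows that (e) implies (a). ∎

For $A\le_TK$, Martin's domination theorem shows that $\mathcal R^A$ is limit dominated iff $A$ is low$_2$, that is, iff $A''\le_T\emptyset''$ (see [7, Section 3], where the same condition arises in the study of prime models). So, below $K$, the two rules have equal power exactly in the low$_2$ degrees.

## 5 Relating Different Domains

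We next show that learning power detects every $\Pi^0_1$ class which meets one domain and misses another.

**Theorem 3** *If $\mathcal C$ does not cover $\mathcal D$, then there is an $\mathcal S\in\mathbf R_{\mathcal C}\mathbf{Ex}_0\cap\mathbf P^*_{\mathcal C}\mathbf{Ex}_0$ such that $\mathcal S\notin\mathbf R_{\mathcal D}\mathbf{Ex}^*$ and, for all $m\in N$, $\mathcal S\notin\mathbf P^*_{\mathcal D}\mathbf{Bc}^m$.*

PROOF. Let $U$ be a recursive tree with a path $g\in\mathcal D$ and no path in $\mathcal C$. In particular, $g$ is not recursive.

Call $\gamma$ *good for* $(i,\tau)$ if $\gamma$ is a nonempty member of $U$ and, for some $\sigma$ with $\tau\subseteq\sigma\subseteq\tau\gamma$, computations of at most $|\gamma|$ steps each show the following.

- If $i=2j$: $\mathbf M_j(\sigma){\downarrow}\ne\mathbf M_j(\tau){\downarrow}$.
- If $i=2j+1$: $\varphi_{\mathbf M_j(\sigma)}(x){\downarrow}\ne(\tau\gamma)(x)$ for at least $|\tau|$ arguments $x<|\tau\gamma|$.

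Goodness is decidable. For each $i$, let $\tau_0=(i)$ and go to stage 0.

Begin stage $s$

1. Search for the least $\gamma$ which is good for $(i,\tau_s)$.
2. If it is found, let $\tau_{s+1}=\tau_s\gamma$ and go to stage $s+1$.

End stage $s$

Let $\psi_i=\bigcup_s\tau_s$, and let $\mathcal S$ consist of those $\psi_i$ which are total. Let $X_i$ be the class of all $f$ such that, whenever $\tau_s$ is defined,

(A) $\tau_s\subseteq f$, and

(B) if $\tau_s\gamma\subseteq f$ and $\gamma\notin U$, then some $\gamma'\le\gamma$ is good for $(i,\tau_s)$.

A violation of (A) or (B) is witnessed by a finite computation and a finite prefix of $f$. So $X_i$ is a $\Pi^0_1$ class, uniformly in $i$.

**Claim 2** *If $\psi_i$ is total, then $X_i=\{\psi_i\}$. Otherwise $X_i\cap\mathcal C=\emptyset$.*

PROOF. Suppose $\psi_i$ is total. It is the only function satisfying (A). To check (B), write $\tau_{s+1}=\tau_s\gamma'$. If $\tau_s\gamma\subseteq\psi_i$ and $\gamma\notin U$, then $\gamma$ properly extends $\gamma'$, because the two are comparable and $\gamma'\in U$. So $\gamma'<\gamma$.

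Suppose instead that stage $s$ does not terminate. By (A) and (B), each member of $X_i$ is $\tau_s$ followed by a path of $U$. It computes this path, so it is not in $\mathcal C$. ∎ (Claim 2)

Consider the machine which waits for $i=f(0)$ and then outputs a fixed program for $\psi_i$ until it discovers that $f\notin X_i$. From then on it outputs $z_n$ on $f[n]$. It $\mathbf{Ex}_0$-identifies $\mathcal S$. By Claim 2, on every other member of $\mathcal C$ it eventually outputs $z_n,z_{n+1},\dots$. So it is both reliable and $*$-Popperian on $\mathcal C$.

For the negative assertions, note that each function $\tau g$ is a nonrecursive member of $\mathcal D$.

*Case 1:* $\mathbf M_j$ is $\mathbf{Ex}^*$-reliable on $\mathcal D$.

Then $\mathbf M_j$ diverges on every $\tau g$. Hence every sufficiently long prefix of $g$ is good for $(2j,\tau)$. It follows that $\psi_{2j}$ is total, and $\mathbf M_j$ makes infinitely many mind changes on it.

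*Case 2:* $\mathbf M_j$ is $*$-Popperian on $\mathcal D$.

Then $\mathbf M_j(\sigma)$ is total for some $\sigma$ with $\tau\subseteq\sigma\subseteq\tau g$. The function it computes differs from $\tau g$ infinitely often. Hence every sufficiently long prefix of $g$ is good for $(2j+1,\tau)$, and $\psi_{2j+1}$ is total. For each $s$, the conjecture of $\mathbf M_j$ on some prefix of $\psi_{2j+1}$ of length greater than $s$ has more than $s$ errors. So $\mathbf M_j$ does not $\mathbf{Bc}^m$-identify $\psi_{2j+1}$ for any $m\in N$. ∎

**Theorem 4** *For any $a,b\in N\cup\{*\}$ and $n\in N$, the following are equivalent.*

(a) *$\mathcal C$ covers $\mathcal D$.*

(b) $\mathbf R_{\mathcal C}\mathbf{Ex}^a_b\subseteq\mathbf R_{\mathcal D}\mathbf{Ex}^a_b$.

(c) $\mathbf P^*_{\mathcal C}\mathbf{Ex}^a_n\subseteq\mathbf P^*_{\mathcal D}\mathbf{Ex}^a_n$.

PROOF. By Proposition 1 and the definitions, the right sides of (b) and (c) are contained in $\mathbf R_{\mathcal D}\mathbf{Ex}^*$. So each of (b) and (c) implies (a), by Theorem 3.

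Assume (a). If $\mathbf M(f){\downarrow}=e$, then, for every sufficiently long $\sigma\subseteq f$, $f$ belongs to the $\Pi^0_1$ class
$$Y_\sigma=\{f'\supseteq\sigma\mid(\forall l\ge|\sigma|)[\mathbf M(f'[l])=e]\}.$$
If $f\in\mathcal D$, then $Y_\sigma$ meets $\mathcal C$. In particular:

($\dagger$) If $\mathbf M$ is $*$-Popperian on $\mathcal C$ and converges on $f\in\mathcal D$, then $\mathbf M(f)$ is total.

For (c), let $\mathbf M$ be $*$-Popperian on $\mathcal C$, and make it output $z_0$ from its $(n+1)$-st mind change onward. It remains $*$-Popperian on $\mathcal C$ and loses no function which it $\mathbf{Ex}^a_n$-identified. On every function it now converges or outputs only ?. By ($\dagger$), it is $*$-Popperian on $\mathcal D$.

For (b), let $\mathbf M$ be $\mathbf{Ex}^a$-reliable on $\mathcal C$. Suppose that $f\in\mathcal D$, $\mathbf M(f){\downarrow}=e$ and $\varphi_e\ne^af$. If $a\in N$, take $\sigma$ long enough to include $a+1$ arguments at which $\varphi_e$ and $f$ differ. Then $\mathbf M$ is unreliable on every member of $Y_\sigma$, a contradiction. The same holds if $a=*$ and $\varphi_e$ is undefined infinitely often.

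In the remaining case, $a=*$ and $\varphi_e=^*u$ for some $u\in\mathcal R$. Then $\{f'\in Y_\sigma\mid f'\ne^*u\}$ is a $\Pi^0_2$ class containing $f$. It meets $\mathcal C$ by Lemma 1(a), again a contradiction. So $\mathbf M$ is $\mathbf{Ex}^a$-reliable on $\mathcal D$. ∎

We can now give the classification for unbounded mind changes.

**Theorem 5** *Let $\mathcal C$ and $\mathcal D$ be domains and let $m\in N$. The learning class heading a row below is contained in a learning class heading a column if and only if the corresponding condition holds.*

| | $\mathbf R_{\mathcal D}\mathbf{Ex}$ | $\mathbf P^*_{\mathcal D}\mathbf{Ex}$, or $\mathbf P^*_{\mathcal D}\mathbf{Bc}^m$ | $\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$ |
|---|---|---|---|
| $\mathbf R_{\mathcal C}\mathbf{Ex}$ | $\mathcal C$ covers $\mathcal D$ | $\mathcal C$ covers $\mathcal D$, and $\mathcal D$ is limit dominated | $\mathcal D$ is limit dominated |
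| $\mathbf P^*_{\mathcal C}\mathbf{Ex}$ | $\mathcal C$ covers $\mathcal D$ | $\mathcal C$ covers and controls $\mathcal D$ | $\mathcal C$ controls $\mathcal D$ |

PROOF. We begin with necessity. Theorem 3 shows that covering is needed in the first two columns. The classes in the last two columns are contained in $\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$. Since $\mathbf R_{\mathcal T}\mathbf{Ex}\subseteq\mathbf R_{\mathcal C}\mathbf{Ex}$, Corollary 2 shows that limit domination is needed there in the first row. Parts (b) and (c) of Theorem 2 show that control is needed there in the second row.

Sufficiency in the first column follows from Proposition 1 and Theorem 4. The rest of the first row then follows from Theorem 1. For the rest of the second row, let $\mathbf M$ be $*$-Popperian on $\mathcal C$ and apply Lemma 2 under hypothesis (ii). Its last assertion gives the third column. If $\mathcal C$ also covers $\mathcal D$, then ($\dagger$) and Lemma 2(a) show that $\mathbf M'$ is $*$-Popperian on the members of $\mathcal D$ on which $\mathbf M$ converges. Lemma 2(b) handles the other members. Thus $\mathbf P^*_{\mathcal C}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal D}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}^m$. ∎

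The two extreme cases of covering have been studied in computable structure theory. A set $A$ is *low for isomorphism* if any two computable structures with an $A$-recursive isomorphism have a recursive one [9]. It is *high for isomorphism* if any two isomorphic computable structures have an $A$-recursive isomorphism [3]. In our terms, Franklin and Turetsky [11, Theorem 4] proved that $A$ is low for isomorphism iff $\mathcal R$ covers $\mathcal R^A$. Calvert, Franklin and Turetsky [3, Proposition 2.6] proved that $A$ is high for isomorphism iff $\mathcal R^A$ covers $\mathcal T$.

**Corollary 3**

(a) *$\mathbf R_{\mathcal R^A}\mathbf{Ex}=\mathbf R_{\mathcal R}\mathbf{Ex}$ iff $A$ is low for isomorphism.*

(b) *$\mathbf P^*_{\mathcal R^A}\mathbf{Ex}=\mathbf P^*_{\mathcal R}\mathbf{Ex}$ iff $A$ is low for isomorphism and $\mathcal R^A$ is limit dominated.*

(c) *$\mathbf R_{\mathcal R^A}\mathbf{Ex}=\mathbf R_{\mathcal T}\mathbf{Ex}$ iff $A$ is high for isomorphism.*

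(d) *For $B\le_TK$, $\mathbf R_{\mathcal R^A}\mathbf{Ex}\subseteq\mathbf R_{\mathcal R^B}\mathbf{Ex}$ iff $B\le_TA$.*

PROOF. Parts (a)–(c) follow from Theorem 5, Corollary 1 and the results just quoted. For (d), let $B_s$ be a recursive approximation to $B$. The class $\{\chi_B\}$ is defined by $(\forall x,t)(\exists s>t)[f(x)=\chi_{B_s}(x)]$, so it is $\Pi^0_2$. By Lemma 1(a), $\mathcal R^A$ covers $\mathcal R^B$ iff $B\le_TA$. ∎

## 6 Universal Popperian Machines

It was shown in [5, Theorem 21 and Corollary 4] that $\mathcal R\in\mathbf P^*_{\mathcal R}\mathbf{Bc}^*$ and $\mathcal R\notin\mathbf P^*_{\mathcal T}\mathbf{Bc}^*$. The dividing line is given by the following condition, which limits how long a noncomputable phenomenon can imitate a program.

**Definition 9** $\mathcal D$ is *limit separated* iff there is a limit recursive $h$ such that, for each nonrecursive $g\in\mathcal D$, only finitely many $e$ satisfy $g[h(e)]\subseteq\varphi_e$.

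**Theorem 6** *$\mathcal R\in\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$ iff $\mathcal D$ is limit separated.*

PROOF. Suppose that $h$ is as in Definition 9. We add a waiting period to Harrington's method [6]. Given $\sigma$, look for the least $e\le|\sigma|$ with $\sigma\subseteq\varphi_e$. Let $F(\sigma)=e$ if this $e$ exists and $h(e)\le|\sigma|$. Otherwise let $F(\sigma)=z_0$. Then $F$ is recursive in $K$, so it has recursive approximations $F_s$.

Let $\mathbf M(\sigma)$ be a program which, on input $x$, searches for the least $s\ge x$ with $\Phi_{F_s(\sigma)}(x)\le s$ and outputs $\varphi_{F_s(\sigma)}(x)$. If $F(\sigma)$ is total, then $\mathbf M(\sigma)$ computes a total finite variant of $\varphi_{F(\sigma)}$.

If $g$ is recursive, then $F(g[n])$ is the least program for $g$ for almost all $n$. Suppose $g\in\mathcal D$ is not recursive. The first clause gives $F(g[n])=e$ only if $g[h(e)]\subseteq g[n]\subseteq\varphi_e$. This happens for finitely many $e$, and for each of them for finitely many $n$. So $F(g[n])=z_0$ for almost all $n$. Thus $\mathbf M$ is universal and $*$-Popperian on $\mathcal D$.

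Conversely, let $\mathbf M$ be universal and $*$-Popperian on $\mathcal D$. By Corollary 2, some limit recursive $d$ dominates $\mathcal D$. To define $h(e)$, use $K$ to search for an instance of either of the following, and take the first one found.

(A) An $x$ at which $\varphi_e$ is undefined. In this case let $h(e)=x+1$.

(B) Numbers $n$ and $l$ with $e\le n\le l$, such that $\varphi_e$ is defined below $n$ and there is no $x\ge l$ with $\varphi_{\mathbf M(\varphi_e[n])}(x){\downarrow}\ne\varphi_e(x){\downarrow}$. In this case let $h(e)=\max\{n,d(l)\}$.

If $e$ is total, then (B) has an instance because $\mathbf M$ is universal. So $h$ is total and limit recursive.

Let $g\in\mathcal D$ be nonrecursive. Choose $n_0$ such that $\mathbf M(g[n])$ is total for all $n\ge n_0$. Each of these programs differs from $g$ infinitely often. Let $u(l)$ be the least $y$ such that
$$(\forall n\mid n_0\le n\le l)(\exists x\mid l\le x<y)\,[\varphi_{\mathbf M(g[n])}(x)\ne g(x)].$$
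Then $u$ is total and recursive in $g$, so $u\in\mathcal D$. Choose $e_0\ge n_0$ such that $u(l)\le d(l)$ for all $l\ge e_0$.

Suppose that $e\ge e_0$ and $g[h(e)]\subseteq\varphi_e$. Then $h(e)$ was defined by (B), with some $n$ and $l$, and $g[n]=\varphi_e[n]$. There is an $x$ with $l\le x<u(l)\le h(e)$ such that
$$\varphi_{\mathbf M(\varphi_e[n])}(x){\downarrow}\ne g(x)=\varphi_e(x).$$
This contradicts (B). Hence $h$ witnesses that $\mathcal D$ is limit separated. ∎

The characterizations together show that learning power singles out the computable phenomena.

**Theorem 7** *$\mathcal R$ is the only domain $\mathcal D$ for which both $\mathcal R\in\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$ and $\mathbf R_{\mathcal D}\mathbf{Ex}=\mathbf R_{\mathcal R}\mathbf{Ex}$.*

PROOF. $\mathcal R$ has both properties. Suppose $\mathcal D$ has both and contains a nonrecursive $g$. By Theorem 6 there are a limit recursive $h$ and an $e_0$ such that $g$ belongs to
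$$G=\{f\mid(\forall e\ge e_0)[f[h(e)]\not\subseteq\varphi_e]\}.$$
$G$ has no recursive member, since every recursive function has arbitrarily large programs.

Let $V$ be the set of $\sigma$ such that, for some $e$ with $e_0\le e\le|\sigma|$, we have $h(e)\le|\sigma|$ and $\sigma[h(e)]\subseteq\varphi_e$. Then $V$ is recursive in $K$, so it has recursive approximations $V_s$. Now
$$f\in G\iff(\forall n,t)(\exists s>t)[f[n]\notin V_s].$$
So $G$ is a $\Pi^0_2$ class which meets $\mathcal D$ and misses $\mathcal R$. By Lemma 1(a), $\mathcal R$ does not cover $\mathcal D$. By Theorem 4, $\mathbf R_{\mathcal D}\mathbf{Ex}\ne\mathbf R_{\mathcal R}\mathbf{Ex}$, a contradiction. ∎

Any nonrecursive r.e. set is already enough to rule out the universal machine.

**Theorem 8** *If $A$ is r.e. and not recursive, then $\mathcal R\notin\mathbf P^*_{\mathcal R^A}\mathbf{Bc}^*$.*

PROOF. Let $h$ be limit recursive, with nondecreasing approximations $h_s$. By Theorem 6 it suffices to build a nonrecursive $B\le_TA$ such that $\chi_B[h(e)]\subseteq\varphi_e$ for infinitely many $e$. We add restraints to the usual permitting construction of a simple set.

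Let $a_0,a_1,\dots$ enumerate $A$ without repetition. The operator recursion theorem [4] provides an infinite recursive supply of programs whose behavior we define during the construction. Let $B_s$ be the part of $B$ enumerated before stage $s$.

Begin stage $s$

1. Give each $k\le s$ which holds no program an unused program $e\ge k$ from the supply.
2. For each $k\le s$, with $e$ the program it holds, let $l(k,s)=h_s(e)$ and extend $\varphi_e$ to $\chi_{B_s}[l(k,s)]$.
3. Look for the least $k\le s$ which has not yet acted and for which some $x\le s$ satisfies $\Phi_k(x)\le s$ and $x>\max\{2k,a_s,l(0,s),\dots,l(k,s)\}$. If there is one, then $k$ *acts*: put the least such $x$ into $B$, and withdraw the programs held by all numbers greater than $k$.

End stage $s$

As long as $k$ keeps its program, $B$ does not change below $l(k,s)$, so step 2 is consistent. Each number acts at most once. Hence each $k$ eventually holds a fixed $e\ge k$. Then $l(k,s)$ converges to $h(e)$, and $\chi_B[h(e)]\subseteq\varphi_e$.

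A number enters $B$ only when a smaller one enters $A$, so $B\le_TA$. The condition $x>2k$ makes $B$ coinfinite.

Suppose that the domain of $\varphi_k$ is infinite and $k$ never acts. Consider the stages $s\ge k$ after which no smaller number acts and $l(0,s),\dots,l(k,s)$ are constant. Once a sufficiently large $x\le s$ satisfies $\Phi_k(x)\le s$ at such a stage, no number below $x$ enters $A$ later. This would make $A$ recursive. So $B$ meets every infinite r.e. set, and it is therefore not recursive. ∎

By Theorem 6 and Corollary 2, every limit separated domain is limit dominated. Taking $A$ low in Theorem 8 shows that the converse fails.

## 7 Random and Generic Phenomena

Each of the two losses in Theorem 7 can be avoided on a large domain. Let $\mu$ be the fair coin measure on sets. The function $h$ in the next proof is a variant of the granularity of a measure (see [13]). The proof follows the pattern of Kurtz's proof that one limit recursive function dominates the functions computed by almost every oracle (see [8]).

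**Theorem 9** *There is a domain $\mathcal Q$, containing $\chi_A$ for $\mu$-almost every $A$, such that $\mathcal R\in\mathbf P^*_{\mathcal Q}\mathbf{Bc}^*$ and*
$$\mathbf P^*_{\mathcal Q}\mathbf{Ex}=\mathbf R_{\mathcal Q}\mathbf{Ex}\subsetneq\mathbf R_{\mathcal R}\mathbf{Ex}.$$

PROOF. Let $\Gamma_0,\Gamma_1,\dots$ be the Turing functionals. Let $Z_{k,x}$ be the set of pairs $(A,B)$ such that $\Gamma_k^A$ and $\Gamma_k^B$ are both defined on $0,\dots,x$ and first differ at $x$. These sets are uniformly effectively open, and for fixed $k$ they are disjoint. Hence
$$t(k,l)=(\mu\times\mu)\Big(\bigcup_{x\ge l}Z_{k,x}\Big)$$
tends to $0$ as $l$ grows, and $K$ can decide whether $t(k,l)\le4^{-e}$. Let $h(e)$ be the least $l$ such that $t(k,l)\le4^{-e}$ for all $k\le e$.

For $k\le e$, let $Y_{k,e}$ be the set of $A$ such that $\Gamma_k^A$ is total and nonrecursive and $\Gamma_k^A[h(e)]\subseteq\varphi_e$. By the theorem of de Leeuw, Moore, Shannon and Shapiro and of Sacks (see [8]), the oracles which compute a given nonrecursive function form a null set. So, by Fubini's theorem, almost every pair $(A,B)\in Y_{k,e}\times Y_{k,e}$ has $\Gamma_k^A\ne\Gamma_k^B$. The two functions agree below $h(e)$. Therefore
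$$\mu(Y_{k,e})^2\le t(k,h(e))\le4^{-e}.$$

By the Borel–Cantelli lemma, almost every $A$ lies, for each $k$, in only finitely many $Y_{k,e}$. Let $\mathcal Q$ be the union of the domains $\mathcal R^A$ over these $A$. Then $h$ witnesses that $\mathcal Q$ is limit separated. Theorem 6 gives $\mathcal R\in\mathbf P^*_{\mathcal Q}\mathbf{Bc}^*$, and Corollary 2 gives the equality.

Finally, $\{\chi_A\mid(\forall e)[\chi_A[e+2]\not\subseteq\varphi_e]\}$ is a $\Pi^0_1$ class of measure at least $1/2$ with no recursive member. So $\mathcal R$ does not cover $\mathcal Q$, and the inclusion is proper by Theorem 4. ∎

For category in place of measure, the situation is reversed.

**Theorem 10** *There is a domain $\mathcal G$, containing $\chi_A$ for comeager many $A$, such that $\mathcal R\notin\mathbf P^*_{\mathcal G}\mathbf{Bc}^*$ and*
$$\mathbf P^*_{\mathcal G}\mathbf{Ex}\subsetneq\mathbf R_{\mathcal G}\mathbf{Ex}=\mathbf R_{\mathcal R}\mathbf{Ex}.$$

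PROOF. Let $\mathcal G$ be the union of the domains $\mathcal R^A$ over the 2-generic sets $A$. These sets are low for isomorphism [9], so $\mathcal R$ covers $\mathcal G$ by [11]. Theorem 4 gives the equality. For any function $d$, comeager many $A$ are infinite and have $n$-th element greater than $d(n)$ for infinitely many $n$. So $\mathcal G$ is not limit dominated, and Corollary 2 gives the other two assertions. ∎

Franklin and Solomon [10] constructed a nonrecursive set $A$ which is low for isomorphism and such that every function recursive in $A$ is bounded by a recursive function. By Corollary 3 and Theorem 7, passing from $\mathcal R$ to this $\mathcal R^A$ leaves both reliable and $*$-Popperian $\mathbf{Ex}$-identification unchanged, yet loses the universal machine.

## 8 Identification of 0-1 Valued Functions

A class of 0-1 valued functions in $\mathbf R_{\mathcal T}\mathbf{Ex}$ is already in $\mathbf{PEx}$ ([2]; see [5, Lemma 1 and Theorem 4]). We determine the domains for which this collapse occurs.

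A function has *PA degree* if it computes a member of every nonempty $\Pi^0_1$ class of 0-1 valued functions. There is an infinite recursive binary tree all of whose paths have PA degree (see [8]).

**Theorem 11** *Restrict all learning classes to classes of 0-1 valued functions.*

(a) *If $\mathcal C$ has a member of PA degree, then $\mathbf{PEx}=\mathbf P^*_{\mathcal C}\mathbf{Ex}=\mathbf R_{\mathcal C}\mathbf{Ex}$.*

(b) *Otherwise $\mathbf{PEx}\subsetneq\mathbf P^*_{\mathcal C}\mathbf{Ex}$, and $\mathbf P^*_{\mathcal C}\mathbf{Ex}=\mathbf R_{\mathcal C}\mathbf{Ex}$ iff $\mathcal C$ is limit dominated.*

PROOF. (a) Let $\mathbf M$ be reliable on $\mathcal C$. For binary $\sigma$, let $Y_\sigma$ be the $\Pi^0_1$ class of 0-1 valued extensions of $\sigma$ on which $\mathbf M$ keeps the conjecture $\mathbf M(\sigma)$ forever. If $Y_\sigma$ is nonempty, it meets $\mathcal C$, so $\mathbf M(\sigma)$ is total. If it is empty, a finite search shows this, by König's lemma.

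Compute $u_\sigma(x)$ by dovetailing $\varphi_{\mathbf M(\sigma)}(x)$ with this search, giving output $0$ if the search ends first. The $u_\sigma$ are total and uniformly recursive. They include every 0-1 valued function which $\mathbf M$ $\mathbf{Ex}$-identifies. Identification by enumeration puts this class in $\mathbf{PEx}$. The other inclusions follow from the definitions and Proposition 1.

(b) Let $U$ be an infinite recursive binary tree with no path in $\mathcal C$. Let $\gamma_0,\gamma_1,\dots$ list recursively, without repetition, the minimal binary sequences outside $U$. There are infinitely many of them, since otherwise $U$ would have a recursive path. Put
$$\hat f=\gamma_{f(0)}\gamma_{f(1)}\cdots,\qquad\hat{\mathcal S}=\{\hat f\mid f\in\mathcal S\}.$$
No tail of a member of $\mathcal C$ is a path of $U$. So each 0-1 valued member of $\mathcal C$ is $\hat f$ for a unique $f$, and $f\equiv_T\hat f$.

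Programs can be translated in both directions by 1-1 recursive functions which preserve totality. For decoding, first truncate the values to $\{0,1\}$. A total program then computes a member of $\mathcal C$, which decodes completely.

Given a machine for $\mathcal S$, we obtain one for $\hat{\mathcal S}$ by decoding the complete blocks of the input and translating the conjecture. On inputs $\tau$ which are not binary, we output $z_{|\tau|}$. This preserves both reliability and the $*$-Popperian property on $\mathcal C$.

Given a machine for $\hat{\mathcal S}$, we obtain one for $\mathcal S$ by encoding the input and decoding the conjecture. This preserves the $*$-Popperian property on $\mathcal C$, and also the property that all conjectures are total.

By [5, Theorem 12] there is an $\mathcal S\in\mathbf P^*_{\mathcal T}\mathbf{Ex}-\mathbf{PEx}$, with unrestricted values. Then $\hat{\mathcal S}\in\mathbf P^*_{\mathcal C}\mathbf{Ex}-\mathbf{PEx}$. If $\mathcal C$ is not limit dominated, Corollary 2 gives an $\mathcal S\in\mathbf R_{\mathcal C}\mathbf{Ex}-\mathbf P^*_{\mathcal C}\mathbf{Ex}$, and $\hat{\mathcal S}$ lies in the same difference. If $\mathcal C$ is limit dominated, Theorem 1 applies. ∎

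Theorems 4 and 5 and Proposition 1 determine how each criterion $\mathbf R_{\mathcal C}\mathbf{Ex}^a_b$ and $\mathbf P^*_{\mathcal C}\mathbf{Ex}^a_b$ varies with the domain. For the behaviorally correct criteria, Theorem 5 gives necessary conditions, and Theorem 6 settles the case in which $a=*$ and $\mathcal C$ is limit separated. The general case remains open.

**Open Question 1** *For which domains $\mathcal C$ and $\mathcal D$ is $\mathbf P^*_{\mathcal C}\mathbf{Bc}^a\subseteq\mathbf P^*_{\mathcal D}\mathbf{Bc}^a$? Is the answer the same for all finite $a$?*
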